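\documentclass[12pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tH}{\widetilde{\mathcal{H}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\nA}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\stm}[1]{\medskip\noindent\textbf{#1}:}
\newcommand{\pf}{\smallskip\textbf{Proof.} }

\begin{document}
\title{McKean--Vlasov generalized multivalued BSDEs\\ with the joint law in the boundary generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether, in a generalized McKean--Vlasov backward stochastic variational inequality, the generator integrated against the increasing process $A$ may depend on the joint law of $(Y,Z)$, even when $\mathrm{d}A$ is singular. If the conditional increments of $A$ are uniformly small, the equation is well posed for all Lipschitz data exactly when $t\mapsto\E A_t$ is Lipschitz. For the boundary local time of reflected Brownian motion, this means that the starting point is interior. For a starting point on the boundary and Markovian data, we find the sharp threshold for the growth of the generator in the law. It equals $\sqrt{\pi/\log 4}$ in every smooth bounded domain and every dimension, and solvability fails at the threshold itself.
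\end{abstract}

\section{Introduction}

The theory of nonlinear backward stochastic differential equations (BSDEs) begins with Pardoux and Peng \cite{PP}. To represent nonlinear Neumann problems, Pardoux and Zhang \cite{PZ} added a term $G(t,Y_t)\dd A_t$, where the clock $A$ is a continuous increasing process, typically a boundary local time. Delbaen and Tang \cite{DT} treated related equations without exponential weights, by means of BMO estimates.

Backward stochastic variational inequalities (BSVIs) contain in addition the subdifferential of a convex function. Pardoux and R\u{a}\c{s}canu \cite{PR} solved them by penalization. Maticiuc and R\u{a}\c{s}canu \cite{MR} allowed two subdifferentials, one acting through $\mathrm{d}t$ and one through $\mathrm{d}A$, under compatibility assumptions.

Mean-field BSDEs are due to Buckdahn, Djehiche, Li and Peng \cite{BDLP}. Versions with a clock were studied by Feng \cite{Feng} and, with a mean reflection, by Qian \cite{Qian}. The work closest to ours is that of Liu and Chen \cite{LC}, who let the $\mathrm{d}t$-generator of \cite{MR} depend on the joint law $\mathcal{L}(Y_t,Z_t)$. Their $\mathrm{d}A$-generator remains $G(t,Y_t)$.

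This paper asks whether $G$ can depend on the joint law too. There is a good reason to keep $Z_t$ out of $G$: it is defined only $\mathrm{d}t\otimes\mathrm{d}\PP$-almost everywhere, and a local time grows on a Lebesgue null set. The law of $Z_t$, however, is deterministic, and a local time does not charge a \emph{deterministic} null set. So the equation makes sense. It is not a lower order perturbation, because it formally corresponds to a Neumann condition that makes the boundary flux a function of the distribution of the gradient inside the domain. To our knowledge, such a dependence has not been considered for a singular clock, even without subdifferentials.

In section 2, we consider clocks with uniformly small conditional increments. We prove that the equation is well posed for all data if and only if $t\mapsto\E A_t$ is Lipschitz. No smallness of the Lipschitz constants is needed. The condition on the increments takes the place of the exponential weights of \cite{LC,MR}, and an example shows that it cannot be omitted. The penalization follows \cite{MR,PR}, and the unweighted estimates follow the idea of \cite{DT}.

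In section 3, $A$ is the local time of a reflected Brownian motion started on the boundary, so that $\E A_t$ is of order $\sqrt t$ and the criterion fails. For Markovian data, we prove that the BSVI is still solvable on $[0,T]$ if $G$ grows in the law at a rate smaller than
\[
K_*:=\sqrt{\pi/\log 4}=1.505\ldots
\]
At every rate $K\ge K_*$, a scalar equation without constraints explodes at time $0$. The proof splits off the time-conditional mean of the boundary term. This part obeys a Hardy-type inequality whose best constant is $1/K_*$, and the remainder is of lower order by convexity.

\section{BSVIs with a clock of Lipschitz mean}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal{F}_t)$, and fix $T>0$. Let $A$ be continuous, nondecreasing and adapted, with $A_0=0$, and put $a(t):=\E A_t$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $W_2$ for the Wasserstein distance on $\mathcal{P}_2(\R^k\times\R^{k\times d})$, and $\delta_0$ for the Dirac mass at the origin. With $\Pi_t:=\mathcal{L}(Y_t,Z_t)$, we study the $\R^k$-valued BSVI
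\begin{equation}\label{bsvi}
\begin{cases}
\mathrm{d}Y_t+F(t,Y_t,Z_t,\Pi_t)\dd t+G(t,Y_t,\Pi_t)\dd A_t\in\partial\varphi(Y_t)\dd t+\partial\psi(Y_t)\dd A_t+Z_t\dd W_t,\\
Y_T=\xi .
\end{cases}
\end{equation}

\subsection{Assumptions and results}

For a compact interval $I\subset[0,T]$, let $\cS(I)$ be the space of continuous adapted processes with $\E\sup_I|Y|^2<\infty$. Let $\cH(I)$ and $\tH(I)$ be the spaces of progressive processes that are square integrable on $I$ for $\mathrm{d}t\dd\PP$ and for $\mathrm{d}A_t\dd\PP$, respectively.

\begin{itemize}
\item Assumption I\\
The function $a$ is absolutely continuous, and
\[
\beta(h):=\sup\big\{\|\E[A_t-A_s\mid\mathcal{F}_s]\|_\infty:\ 0\le s\le t\le T,\ t-s\le h\big\}\longrightarrow0\quad\text{as }h\downarrow0 .
\]
\item Assumption II\\
$F$ and $G$ are progressive for fixed $(y,z,\Pi)$, and for some $L\geq0$,
\begin{align*}
|F(t,y,z,\Pi)-F(t,y',z',\Pi')|&\le L\big(|y-y'|+|z-z'|+W_2(\Pi,\Pi')\big),\\
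|G(t,y,\Pi)-G(t,y',\Pi')|&\le L\big(|y-y'|+W_2(\Pi,\Pi')\big).
\end{align*}
\item Assumption III\\
$\varphi,\psi:\R^k\to[0,\infty]$ are convex and lower semicontinuous, and vanish at $0$.
\item Assumption IV\\
$\xi$ is $\mathcal{F}_T$-measurable, and
\[
\mathcal{M}:=\E\Big[|\xi|^2+\varphi(\xi)+\psi(\xi)+\int_0^T|F(t,0,0,\delta_0)|^2\dd t+\int_0^T|G(t,0,\delta_0)|^2\dd A_t\Big]<\infty .
\]
\item Assumption V\\
Let $\varphi_\varepsilon(y):=\inf_v\{\varphi(v)+|v-y|^2/2\varepsilon\}$, and define $\psi_\varepsilon$ likewise. For all $\varepsilon>0$ and all values of the arguments,
\[
\langle\nabla\varphi_\varepsilon,\nabla\psi_\varepsilon\rangle\ge0,\qquad
\langle\nabla\varphi_\varepsilon,G\rangle\le\langle\nabla\psi_\varepsilon,G\rangle^+,\qquad
\langle\nabla\psi_\varepsilon,F\rangle\le\langle\nabla\varphi_\varepsilon,F\rangle^+ .
\]
\end{itemize}

Assumption V is the compatibility condition of \cite{LC,MR}. It holds, for instance, if $\varphi=\psi$. For deterministic Borel $f\ge0$ we have
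\begin{equation}\label{mean}
\E\int f(t)\dd A_t=\int f(t)\dd a(t).
\end{equation}
Thus the absolute continuity of $a$ is exactly what makes $\int G(t,Y_t,\Pi_t)\dd A_t$ independent of the version of $Z$ for all $G$. Without it, \eqref{bsvi} has no meaning in general.

\stm{Definition 1} A solution of \eqref{bsvi} on $I=[t_0,T]$ is a quadruple $(Y,Z,U,V)$ in $\cS(I)\times\cH(I)\times\cH(I)\times\tH(I)$ such that:
\begin{enumerate}[label=(\alph*)]
\item $U_t\in\partial\varphi(Y_t)$, $\mathrm{d}t\dd\PP$-a.e., and $V_t\in\partial\psi(Y_t)$, $\mathrm{d}A_t\dd\PP$-a.e.;
\item with $F_s:=F(s,Y_s,Z_s,\Pi_s)$ and $G_s:=G(s,Y_s,\Pi_s)$, for all $t\in I$,
\begin{equation}\label{eq}
Y_t=\xi+\int_t^T(F_s-U_s)\dd s+\int_t^T(G_s-V_s)\dd A_s-\int_t^TZ_s\dd W_s .
\end{equation}
\end{enumerate}
Uniqueness refers to $Y$, $Z$ and the measure $U\dd t+V\dd A$. If $\mathrm{d}A$ is singular, this measure determines $U$ and $V$. Note that $\psi(Y)$ is $\mathrm{d}A\dd\PP$-integrable, since $0\le\psi(Y)\le\langle Y,V\rangle$.

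The next inequalities are classical; compare \cite[Lemmas 1.4 and 1.6]{DT}.

\stm{Lemma 2} Let Assumption I hold and let $J=[r,r']$ have length at most $h$. For $Y\in\cS(J)$ and $g\in\tH(J)$,
\[
\E\int_J|Y|^2\dd A\le\beta(h)\,\E\sup_J|Y|^2,\qquad
\E\Big(\int_J|g|\dd A\Big)^2\le4\beta(h)\,\E\int_J|g|^2\dd A .
\]

\pf Put $Y^*_t=\sup_{[r,t]}|Y|^2$. Then
$\int_JY^*\dd A=Y^*_r(A_{r'}-A_r)+\int_J(A_{r'}-A_t)\dd Y^*_t$.
The optional projection of $A_{r'}-A_t$ is continuous and at most $\beta(h)$, which gives the first inequality. For bounded $\zeta\ge0$ put $M_t=\E[\zeta\mid\mathcal{F}_t]$. By the first inequality and Doob's inequality,
\[
\E\Big[\zeta\int_J|g|\dd A\Big]=\E\int_JM|g|\dd A\le2\sqrt{\beta(h)}\,\|\zeta\|_2\|g\|_{\tH(J)} .
\]
The second inequality follows by duality. \qed

\stm{Proposition 3} Let Assumption I hold, with $a'\le\Lambda$ on $I=[t_0,T]$. Suppose that $\mathrm{d}Y=-f\dd t-g\dd A+Z\dd W$ on $I$, where $Y\in\cS$, $Z,f\in\cH$ and $g\in\tH$. Put $m(t)=\|(Y_t,Z_t)\|_2$. Assume that, for nonnegative processes $r^1,r^2$,
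\[
\langle Y,f\rangle\le L'|Y|(|Y|+|Z|+m)+r^1,\qquad \langle Y,g\rangle\le L'|Y|(|Y|+m)+r^2,
\]
almost everywhere for $\mathrm{d}t\dd\PP$ and $\mathrm{d}A\dd\PP$, respectively. Then, with $C=C(L',\Lambda,\beta,T)$,
\[
\|Y\|_{\cS}^2+\|Z\|_{\cH}^2\le C\,\E\Big[|Y_T|^2+\int_Ir^1\dd t+\int_Ir^2\dd A\Big].
\]

\pf Let $J=[r,r']\subset I$ have length at most $h\le1$, and put $N^2=\|Y\|^2_{\cS(J)}+\|Z\|^2_{\cH(J)}$. Then $\int_Jm^2\dd t\le N^2$. Since $m$ is deterministic, \eqref{mean} gives $\E\int_Jm^2\dd A\le\Lambda N^2$. By Lemma 2,
\[
\E\int_J|Y|(|Y|+|Z|+m)\dd t+\E\int_J|Y|(|Y|+m)\dd A\le\kappa(h)N^2,
\]
where $\kappa(h)=3\sqrt h+\beta(h)+\sqrt{\Lambda\beta(h)}$. It\^o's formula for $|Y|^2$ and the Burkholder--Davis--Gundy inequality give, with a universal $c$,
\[
N^2\le c\,\E\Big[|Y_{r'}|^2+\int_Jr^1\dd t+\int_Jr^2\dd A\Big]+cL'\kappa(h)N^2 .
\]
Choose $h$ with $cL'\kappa(h)\le\frac12$ and iterate backward from $T$. \qed

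\medskip
The admissible clocks are characterized as follows.

\stm{Theorem 4} Let Assumption I hold.
\begin{enumerate}[label=(\roman*)]
\item If $a$ is Lipschitz on $[t_0,T]$, then for all data satisfying Assumptions II--V, BSVI \eqref{bsvi} has a unique solution on $[t_0,T]$.
\item If $a$ is not Lipschitz on $[0,T]$, then for every $L>0$ there are data satisfying Assumptions II--V, with $k=2$, for which \eqref{bsvi} has no solution on $[0,T]$.
\end{enumerate}

\subsection{Existence and uniqueness}

Until the end of the proof of (i), Assumptions I--V hold and $a'\le\Lambda$ on $I=[t_0,T]$. The penalized equation is
\begin{equation}\label{pen}
Y^\varepsilon_t=\xi+\int_t^T(F^\varepsilon_s-U^\varepsilon_s)\dd s+\int_t^T(G^\varepsilon_s-V^\varepsilon_s)\dd A_s-\int_t^TZ^\varepsilon_s\dd W_s .
\end{equation}
Here $U^\varepsilon=\nabla\varphi_\varepsilon(Y^\varepsilon)$ and $V^\varepsilon=\nabla\psi_\varepsilon(Y^\varepsilon)$, and $F^\varepsilon,G^\varepsilon$ are evaluated at $(Y^\varepsilon,Z^\varepsilon)$ and its law. Recall from \cite{PR} that $\nabla\varphi_\varepsilon$ is Lipschitz and monotone, vanishes at $0$, and satisfies
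\begin{equation}\label{yos}
U^\varepsilon\in\partial\varphi(Y^\varepsilon-\varepsilon U^\varepsilon),\qquad
\langle Y^\varepsilon-Y^{\varepsilon'},U^\varepsilon-U^{\varepsilon'}\rangle\ge-(\varepsilon+\varepsilon')|U^\varepsilon||U^{\varepsilon'}| .
\end{equation}
The same holds for $\psi$ and $V^\varepsilon$.

\stm{Proposition 5} Equation \eqref{pen} has a unique solution in $\cS(I)\times\cH(I)$, and
\[
\|Y^\varepsilon\|_{\cS}^2+\|Z^\varepsilon\|_{\cH}^2+\|F^\varepsilon\|_{\cH}^2+\|G^\varepsilon\|^2_{\tH}\le C\mathcal{M},
\]
with $C$ independent of $\varepsilon$.

\pf Take an interval $J\subset I$ of length $h\le1$ and a terminal value in $L^2$. Insert a pair from $\cS(J)\times\cH(J)$ in the integrands of the first two integrals of \eqref{pen}, and solve by martingale representation. If two inputs are at distance $N$, the $\mathrm{d}t$-integrands differ by at most $C_\varepsilon N$ in $\cH$. By Lemma 2 and \eqref{mean}, the $\mathrm{d}A$-integrands differ by at most $C_\varepsilon N$ in $\tH$. By Lemma 2 and Doob's inequality, the outputs are at distance at most $C_\varepsilon(\sqrt h+\sqrt{\beta(h)})N$. This is a contraction for small $h$, and finitely many such intervals cover $I$.

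For the bound, use $\langle Y^\varepsilon,U^\varepsilon\rangle\ge0$ and $\langle Y^\varepsilon,V^\varepsilon\rangle\ge0$, and apply Proposition 3 with $L'=L+1$, $r^1=|F(t,0,0,\delta_0)|^2$ and $r^2=|G(t,0,\delta_0)|^2$. The bounds on $F^\varepsilon$ and $G^\varepsilon$ then follow from Assumption II, Lemma 2 and \eqref{mean}. \qed

\subsubsection{A priori estimate}

In section 3 it will matter that the factor in front of $G^\varepsilon$ in \eqref{GV} can be taken close to $1$.

\stm{Proposition 6} Let $\gamma\in C^1(I)$ be positive and nondecreasing, let $\theta\in(0,1]$, and put $M=\gamma(T)\mathcal{M}$. Then
\begin{align}
\|\sqrt\gamma\,U^\varepsilon\|^2_{\cH}&\le2\|\sqrt\gamma\,G^\varepsilon\|^2_{\tH}+4\big(M+\|\sqrt\gamma\,F^\varepsilon\|^2_{\cH}\big),\label{U}\\
\|\sqrt\gamma\,(G^\varepsilon-V^\varepsilon)\|^2_{\tH}+\|\sqrt\gamma\,V^\varepsilon\|^2_{\tH}&\le(1+\theta)\|\sqrt\gamma\,G^\varepsilon\|^2_{\tH}+\frac4\theta\big(M+\|\sqrt\gamma\,F^\varepsilon\|^2_{\cH}\big).\label{GV}
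\end{align}

\pf Let $\mathsf u,\mathsf v,\mathsf f,\mathsf g,\mathsf w$ be the weighted norms of $U^\varepsilon,V^\varepsilon,F^\varepsilon,G^\varepsilon,G^\varepsilon-V^\varepsilon$ that appear above. For $\chi=\varphi_\varepsilon$ or $\psi_\varepsilon$, the subdifferential inequality of \cite{PR} states that $\mathrm{d}\chi(Y^\varepsilon)\ge\langle\nabla\chi(Y^\varepsilon),\mathrm{d}Y^\varepsilon\rangle$. Since $\chi\ge0$ and $\gamma'\ge0$, it gives
\[
\E\int_I\gamma\,\big\langle\nabla\chi(Y^\varepsilon),(U^\varepsilon-F^\varepsilon)\dd t+(V^\varepsilon-G^\varepsilon)\dd A\big\rangle\le\gamma(T)\,\E\chi(\xi)\le M .
\]
Use Assumption V and the identity $2\langle V,V-G\rangle=|G-V|^2+|V|^2-|G|^2$. The two choices of $\chi$ yield
\[
\mathsf u^2\le M+\mathsf{uf}+\mathsf{vg},\qquad \mathsf w^2+\mathsf v^2\le\mathsf g^2+2M+2\mathsf{uf}.
\]
Since $\mathsf{vg}\le\frac12(\mathsf v^2+\mathsf g^2)$, we get $\mathsf u^2\le2M+2\mathsf{uf}+\mathsf g^2$, which implies \eqref{U}. Then $2\mathsf{uf}\le\frac\theta2\mathsf u^2+\frac2\theta\mathsf f^2$ gives \eqref{GV}. \qed

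\subsubsection{Proof of Theorem 4}

(i) By Propositions 5 and 6 with $\gamma=1$, the pair $(U^\varepsilon,V^\varepsilon)$ is bounded in $\cH\times\tH$. Apply Proposition 3 to the difference of two penalized solutions. The $W_2$-distance of their laws is at most $m(t)$, so \eqref{yos} gives
\[
\|Y^\varepsilon-Y^{\varepsilon'}\|_{\cS}^2+\|Z^\varepsilon-Z^{\varepsilon'}\|_{\cH}^2\le C(\varepsilon+\varepsilon')\mathcal{M}.
\]
Let $(Y,Z)$ be the limit. By Lemma 2 and \eqref{mean}, $(Y^\varepsilon,F^\varepsilon)\to(Y,F)$ in $\cH$ and $(Y^\varepsilon,G^\varepsilon)\to(Y,G)$ in $\tH$. Along a subsequence, $(U^\varepsilon,V^\varepsilon)$ converges weakly to some $(U,V)$, and \eqref{eq} follows. Moreover, $Y^\varepsilon-\varepsilon U^\varepsilon\to Y$ in $\cH$ and $Y^\varepsilon-\varepsilon V^\varepsilon\to Y$ in $\tH$. The pointwise realizations of $\partial\varphi$ in $\cH$ and of $\partial\psi$ in $\tH$ are maximal monotone, so their graphs are strongly--weakly closed. Hence \eqref{yos} gives (a) of Definition 1.

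By weak lower semicontinuity, \emph{\eqref{U} and \eqref{GV} also hold for this solution}. Uniqueness follows from the monotonicity of the subdifferentials and Proposition 3 with $r^1=r^2=0$.

(ii) Since $a'$ is not essentially bounded, there is $f\in L^2(0,T)$ with $\int f^2\dd a=\infty$. Take $\varphi=0$, let $\psi$ be the convex indicator function of $\R\times\{0\}$, and put
\begin{equation}\label{bad}
F=0,\qquad \xi=\Big(\int_0^Tf\dd W^1,\ 0\Big),\qquad G(\Pi)=\Big(0,\ L\int z^{11}\,\Pi(\mathrm{d}y,\mathrm{d}z)\Big).
\end{equation}
Assumptions II--V hold. Suppose there is a solution, and denote its components by superscripts. Then $U=0$ and $V^{(1)}=0$, so $Z^{11}=f$ and $G_t=(0,Lf(t))$. Also $Y^{(2)}=0$, $\mathrm{d}A\dd\PP$-a.e., so the $\mathrm{d}A$-term vanishes in It\^o's formula for $|Y^{(2)}|^2$. It follows that $Y^{(2)}=0$ and $Z^{(2)}=0$. Thus $V^{(2)}=Lf$, which is not in $\tH$ by \eqref{mean}. \qed

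\stm{Example 7} The condition $\beta(h)\to0$ cannot be omitted from Theorem 4(i), even for a bounded clock. Take $T=k=d=1$ and $\xi=F=\varphi=\psi=0$. For $n\ge1$ let $I_n=[1-2^{-n},1-2^{-n-1})$, of length $\ell_n=2^{-n-1}$. Choose disjoint events $B_n\in\mathcal{F}_{1/2}$ with $\PP(B_n)=\ell_n$, and set
\[
\mathrm{d}A_t=\sum_{n\ge2}\ell_n^{-1}\mathbf 1_{B_n}\mathbf 1_{I_n}(t)\dd t .
\]
Then $A_1\le1$ and $a'\le1$. Write the sign of the increment of $W$ over $I_n$ as $\vartheta_n=\int_{I_n}\zeta\dd W$. By scaling, $\int_{I_n}\|\zeta_t\|_2\dd t=\kappa\sqrt{\ell_n}$ for a constant $\kappa\in(0,1]$. Define
\[
G(t,\Pi)=\frac{\sqrt2}{\kappa}\sum_{n\ge2}\vartheta_{n-1}\mathbf 1_{I_n}(t)\Big(\int|z|^2\dd\Pi\Big)^{1/2},\qquad
Z_t=c\sum_{n\ge1}\mathbf 1_{B_{n+1}}\mathbf 1_{I_n}(t)\,\zeta_t .
\]
For every $c\ge0$, both $\int_0^1G_t\dd A_t$ and $\int_0^1Z\dd W$ equal $c\sum_{n\ge2}\mathbf 1_{B_n}\vartheta_{n-1}$. Hence $Y_t=\int_0^tZ\dd W-\int_0^tG\dd A$ is a bounded solution for every $c\ge0$.

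\section{BSVIs with a local time started on the boundary}

Let $D\subset\R^d$ be a bounded $C^\infty$ domain with inward unit normal $n$ and surface measure $\sigma$. From now on, $A$ is the boundary local time of the reflected Brownian motion \cite{LS}
\[
X_t=x_0+W_t+\int_0^tn(X_s)\dd A_s\in\overline D,\qquad A_t=\int_0^t\mathbf 1_{\partial D}(X_s)\dd A_s .
\]
Let $P_t$ be its semigroup and $p$ its transition density. We use two known results, for $0<t\le T$.

First, by \cite{BH,Hsu85}, for Borel $\phi\ge0$,
\begin{equation}\label{heat}
p(t,x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad
\E_x\int_0^T\phi(t,X_t)\dd A_t=\frac12\int_0^T\!\!\int_{\partial D}\phi(t,y)p(t,x,y)\,\sigma(\mathrm{d}y)\dd t .
\end{equation}

Second, $|\nabla P_t\phi|^2(x)\le P_t|\nabla\phi|^2(x)\,\E_xe^{CA_t}$ for $\phi\in C^1(\overline D)$; see \cite{Hsu02} and \cite[Theorem 1.1]{Wang}. The last factor is bounded, by \eqref{heat} and Khasminskii's lemma. Inserting this in $P_t\phi^2-(P_t\phi)^2=\int_0^tP_s|\nabla P_{t-s}\phi|^2\dd s$ gives a constant $C_P$ with
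\begin{equation}\label{poin}
C_P^{-1}\,t\,|\nabla P_t\phi|^2\le P_t\phi^2-(P_t\phi)^2\le C_P\,t\,P_t|\nabla\phi|^2 .
\end{equation}

By \eqref{heat}, Assumption I holds, and for deterministic $f\ge0$,
\begin{equation}\label{clock}
\begin{gathered}
\beta(h)\le C\sqrt h,\qquad a'(t)\le Ct^{-1/2}e^{-\operatorname{dist}(x_0,\partial D)^2/(Ct)},\\
\E\int_0^Tf(t)|X_t-x_0|^2\dd A_t\le C\int_0^Tf(t)\sqrt t\dd t .
\end{gathered}
\end{equation}
\emph{If $x_0\in D$, Theorem 4 therefore gives a unique solution on $[0,T]$ for all data satisfying Assumptions II--V.}

\subsection{Assumptions and results}

For the rest of the paper, $x_0\in\partial D$. Then $a$ is not Lipschitz at $0$ (see Lemma 11), but Theorem 4 still applies on $[t_0,T]$ for each $t_0>0$. Since $\mathrm{d}A$ is singular, these solutions fit together into a unique quadruple, which we call \emph{the solution on $(0,T]$}. The question is whether it extends to time $0$.

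\begin{itemize}
\item Assumption VI\\
The data have the form $\xi(X_T)$, $F(t,X_t,y,z,\Pi)$ and $G(t,X_t,y,\Pi)$, with deterministic Borel functions. Moreover $|F(t,x,0,0,\delta_0)|\le L$, and for some $K\ge0$,
\begin{align*}
|G(t,x_0,0,\Pi)|&\le L+K\,W_2(\Pi,\delta_0),\\
|G(t,x,0,\Pi)-G(t,x_0,0,\Pi)|&\le L+L|x-x_0|\,W_2(\Pi,\delta_0).
\end{align*}
\end{itemize}
Only the growth rate $K$ will be restricted. The constant $L$ is arbitrary.

\stm{Theorem 8} Let $x_0\in\partial D$ and $K_*=\sqrt{\pi/\log4}$.
\begin{enumerate}[label=(\roman*)]
\item Let Assumptions II--VI hold with $K<K_*$. Then, for some $\alpha>0$, the solution on $(0,T]$ satisfies
\begin{equation}\label{main}
\E\Big[\sup_{0<t\le T}|Y_t|^2+\int_0^T\frac{|Z_t|^2}{t^\alpha}\dd t+\Big(\int_0^T(|F_t|+|U_t|)\dd t+\int_0^T(|G_t|+|V_t|)\dd A_t\Big)^2\Big]<\infty .
\end{equation}
In particular, $Y$ extends continuously to $t=0$, and \eqref{eq} holds on all of $[0,T]$.
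\item There is $T_0=T_0(D)>0$ such that, for all $T\le T_0$ and all $K\ge K_*$, the solution on $(0,T]$ of the scalar equation
\begin{equation}\label{model}
Y_t=\int_t^T\big(1+K\|Z_s\|_2\big)\dd A_s-\int_t^TZ_s\dd W_s
\end{equation}
satisfies $Y_t\to+\infty$ almost surely as $t\downarrow0$.
\end{enumerate}

In (i), the bound \eqref{main} replaces the square integrability of $U$ and $V$ near time $0$. Equation \eqref{model} satisfies Assumptions II--VI with rate $K$. So for $T\le T_0$, \emph{it is solvable on $[0,T]$ if and only if $K<K_*$}. For $T>T_0$, the same explosion occurs if the constant $1$ is replaced by $\mathbf 1_{[0,T_0]}(s)$.

\subsection{Three lemmas}

Let $\mathsf N$ be a standard normal variable, $\nu$ the law of $|\mathsf N|$, and $q_u(r)=(2\pi u)^{-1/2}e^{-r^2/2u}$. The variable $\tau_r=r^2/\mathsf N^2$ has the first passage density $u\mapsto ru^{-1}q_u(r)$. For a function $f$ on $(0,T]$, extended by zero, define
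\begin{gather*}
Hf(t,r)=\E f(t+\tau_r),\qquad Sf(t)=\Big(\int|Hf(t,\sqrt t\,x)|^2\,\nu(\mathrm{d}x)\Big)^{1/2},\\
Qf(t)=\int_t^T|f(s)|\,(s-t)^{-7/8}s^{-1/8}\dd s .
\end{gather*}
These depend only on the restriction of $f$ to $[t,T]$. For functions and processes, we write
\[
[f]_\alpha^2=\E\int t^{-\alpha}|f_t|^2\dd t ,
\]
where the integral is over $(0,T)$ unless another interval is specified.

The first lemma applies the classical dilation argument for homogeneous kernels.

\stm{Lemma 9} There is a continuous, strictly increasing function $\alpha\mapsto c_\alpha>0$ on $(-\infty,1)$, with $c_0=1/K_*$, such that
\[
[Sf]_\alpha\le c_\alpha[f]_\alpha,\qquad [Qf]_\alpha\le C_\alpha[f]_\alpha .
\]
For $f\ge0$ we also have
\[
\int_0^T\frac{Sf}{\sqrt t}\dd t\ge c_0\int_0^T\frac{f}{\sqrt t}\dd t,\qquad
\int_0^T\frac{Qf}{\sqrt t}\dd t\le C\int_0^T\frac f{\sqrt t}\dd t,\qquad
\int_0^TQf\dd t=8\int_0^Tf\dd t .
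\]

\pf By scaling,
\[
Hf(t,\sqrt t\,x)=\E f\big(t(1+\tau_x)\big),\qquad Qf(t)=\int_1^\infty|f(tu)|(u-1)^{-7/8}u^{-1/8}\dd u .
\]
The dilation $f\mapsto f(u\,\cdot)$ multiplies $[f]_\alpha$ by $u^{(\alpha-1)/2}$ and $\int ft^{-1/2}\dd t$ by $u^{-1/2}$. Minkowski's inequality and Fubini's theorem give the assertions on $Q$. They also give the upper bound on $S$, with
\[
c_\alpha=\|h_\alpha\|_{L^2(\nu)},\qquad h_\alpha(x)=\E(1+\tau_x)^{(\alpha-1)/2}.
\]
This constant is continuous and strictly increasing in $\alpha$. For $f\ge0$, the Cauchy--Schwarz inequality gives $c_0Sf(t)\ge\int h_0(x)Hf(t,\sqrt t\,x)\,\nu(\mathrm{d}x)$. The integral of the right side against $t^{-1/2}\dd t$ equals $c_0^2\int ft^{-1/2}\dd t$, which proves the lower bound.

It remains to compute $c_0$. We have
\[
h_0(x)=\E\frac{|\mathsf N|}{\sqrt{\mathsf N^2+x^2}}=e^{x^2/2}\,\PP(|\mathsf N|>x)=\frac2\pi\int_0^\infty\frac{e^{-x^2u^2/2}}{1+u^2}\dd u .
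\]
The second equality is a change of variable. The third is Craig's formula, which is checked by multiplying by $e^{-x^2/2}$ and differentiating. Since a ratio of independent standard normal variables is Cauchy,
\[
\sqrt{2/\pi}\int_0^\infty e^{-x^2u^2/2}\,\PP(|\mathsf N|>x)\dd x=\frac{2\arctan u}{\pi u}.
\]
Therefore
\[
c_0^2=\sqrt{\frac2\pi}\int_0^\infty h_0(x)\,\PP(|\mathsf N|>x)\dd x=\frac4{\pi^2}\int_0^\infty\frac{\arctan u}{u(1+u^2)}\dd u=\frac4{\pi^2}\int_0^{\pi/2}s\cot s\dd s=\frac{\log4}\pi ,
\]
as claimed. \qed

\medskip
Fix $t_0>0$. Consider the pairs $(u(t,X_t),\nabla u(t,X_t))$ on $[t_0,T]$, where $u$ is Borel, $u(t,\cdot)\in C^1(\overline D)$, and $u,\nabla u$ are bounded. We call an element of their closure in $\cH\times\cH$ a \emph{gradient pair}. Gradient pairs form a linear space. By \eqref{poin} and passage to a subsequence, each of them satisfies
\begin{equation}\label{var}
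\E|Y_t-\E Y_t|^2\le C_P\,t\,\E|Z_t|^2\quad\text{for a.e. }t .
\end{equation}

\stm{Lemma 10} Under Assumptions II--VI, the solution $(Y,Z)$ is a gradient pair on $[t_0,T]$.

\pf Consider first a linear equation on $[r,r']\subset[t_0,T]$, with terminal value $\phi_0(X_{r'})\in L^2$, $\mathrm{d}t$-integrand $\phi_1(t,X_t)\in\cH$ and $\mathrm{d}A$-integrand $\phi_2(t,X_t)\in\tH$. Suppose that $\phi_0,\phi_1,\phi_2$ are smooth, with compact supports in $D$, $(r,r')\times D$ and $(r,r')\times\partial D$. The problem
\[
\partial_tu+\tfrac12\Delta u=-\phi_1,\qquad \partial_nu=-\phi_2,\qquad u(r',\cdot)=\phi_0
\]
has a solution that is smooth up to the boundary. It\^o's formula gives $(Y_t,Z_t)=(u,\nabla u)(t,X_t)$.

Such data are dense by \eqref{heat}. By Lemma 2, the solution in $\cS\times\cH$ depends continuously on the data, so it is always a gradient pair. Taking a subsequence, we also see that $Y$ is indistinguishable from a Borel function of $(t,X_t)$, and that $Z$ equals such a function $\mathrm{d}t\dd\PP$-a.e.

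These properties are preserved by limits in $\cS\times\cH$ and by joining adjacent intervals. They therefore pass successively to the Picard iterates of Proposition 5 started from zero, to $(Y^\varepsilon,Z^\varepsilon)$, and to $(Y,Z)$. \qed

\medskip
The last lemma compares $D$ with a half-line. It uses the heat potential of the half-line, composed with the distance to the boundary, as a parametrix.

\stm{Lemma 11} We have $|a'(t)-(2\pi t)^{-1/2}|\le C$ for a.e.\ $t\in(0,T]$. Moreover, for each deterministic $f\in L^2(t_0,T;\R^k)$ there are a gradient pair $(Y^f,Z^f)\in\cS\times\cH$ and a process $e^f\in\cH$, which is a Borel function of $(t,X_t)$, such that on $[t_0,T]$:
\begin{enumerate}[label=(\alph*)]
\item $\mathrm{d}Y^f=e^f\dd t-f\dd A+Z^f\dd W$ and $Y^f_T=0$;
\item $Y^f$ agrees $\mathrm{d}A\dd\PP$-a.e.\ with a deterministic function of time;
\item $\|e^f_t\|_2\le C\,Qf(t)$ and $\big|\|Z^f_t\|_2-Sf(t)\big|\le C\sqrt t\,Qf(t)$ for a.e.\ $t$.
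\end{enumerate}
The constant $C$ depends only on $D$ and on an upper bound for $T$.

\pf Choose $r_0>0$ and $\rho\in C^\infty(\overline D)$ such that $\rho=\operatorname{dist}(\cdot,\partial D)$ where this distance is at most $r_0$, and $\rho>r_0$ elsewhere. Put $R_t=\rho(X_t)$.

Step 1): Let $f\in C_c^\infty(0,T)$ and $w(t,r)=\int_0^\infty f(t+u)q_u(r)\dd u$. This function is $C^{1,2}$ on $[0,T]\times[0,\infty)$, and
\[
w_t+\tfrac12w_{rr}=0,\qquad w_r=-Hf,\qquad w_r(t,0)=-f(t).
\]
By It\^o's formula, (a) and (b) hold on $[0,T]$ with
\begin{gather*}
Y^f_t=w(t,R_t),\qquad Z^f_t=-Hf(t,R_t)\otimes\nabla\rho(X_t),\\
e^f_t=\tfrac12\Delta\rho(X_t)\,w_r(t,R_t)+\tfrac12\big(|\nabla\rho(X_t)|^2-1\big)w_{rr}(t,R_t).
\end{gather*}
By \eqref{heat}, $\PP(R_t\le r)\le Cr/\sqrt t$ for all $r>0$. Hence $\E e^{-R_t^2/u}\le C(u/(t+u))^{1/2}$, and the same holds for $\sqrt t\,|\mathsf N|$ in place of $R_t$. Put $\phi=|Hf(t,\cdot)|$. Since $ru^{-1}q_u(r)\le Cu^{-1}e^{-r^2/4u}$, Minkowski's inequality gives
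\begin{equation}\label{L4}
\|\phi(R_t)\|_4+\|\phi(\sqrt t\,|\mathsf N|)\|_4\le C\,Qf(t).
\end{equation}
The second term of $e^f$ vanishes unless $R_t\ge r_0$, and there $|w_{rr}|\le C\int_t^T|f|\le C\,Qf(t)$. This proves the first bound in (c).

Taking expectations in (a) on $[0,T]$ and using Lemma 9, we get
\[
\Big|\int_0^Tf(t)\big(a'(t)-(2\pi t)^{-1/2}\big)\dd t\Big|=\Big|\E\int_0^Te^f_t\dd t\Big|\le C\int_0^T|f|\dd t .
\]
This proves the assertion on $a'$.

Step 2): Let $\varsigma$ be the first time $R$ reaches $r_0$. Define a Brownian motion $B$ by $\mathrm{d}B=\nabla\rho(X)\cdot\mathrm{d}W$ before $\varsigma$ and $\mathrm{d}B=\mathrm{d}W^1$ afterwards. Put $b_t=\frac12\Delta\rho(X_t)\mathbf 1_{t<\varsigma}$, and let $\widetilde R$ be the Skorokhod reflection at $0$ of $B+\int_0^\cdot b\dd s$. Then $\widetilde R=R$ on $[0,\varsigma]$.

Let $\mathcal{E}$ be the stochastic exponential of $-\int b\dd B$. Under $\widetilde\PP=\mathcal{E}_T\PP$, the variable $\widetilde R_t$ has the law of $\sqrt t\,|\mathsf N|$. Hence
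\[
Sf(t)=\big\|\mathcal{E}_t^{1/2}\phi(\widetilde R_t)\big\|_2,\qquad \|Z_t^f\|_2=\big\|\,|\nabla\rho(X_t)|\,\phi(R_t)\big\|_2 .
\]
Since $b$ is bounded, $\|\mathcal{E}_t^{1/2}-1\|_4\le C\sqrt t$ and $\PP(\varsigma\le t)+\widetilde\PP(\varsigma\le t)\le Ct^2$. Splitting according to whether $t<\varsigma$, and using H\"older's inequality, we obtain
\[
\big|\|Z^f_t\|_2-Sf(t)\big|\le\big(\|\mathcal{E}_t^{1/2}-1\|_4+C\,\PP(\varsigma\le t)^{1/4}\big)\|\phi(R_t)\|_4+\widetilde\PP(\varsigma\le t)^{1/4}\|\phi(\sqrt t\,|\mathsf N|)\|_4 .
\]
With \eqref{L4}, this proves the second bound in (c).

Step 3): Approximate a general $f$ in $L^2(t_0,T)$ by $f_j\in C_c^\infty(t_0,T)$. By linearity, (c) and Lemma 9, both $Z^{f_j}$ and $e^{f_j}$ converge in $\cH$. By (a) and Lemma 2, $Y^{f_j}$ converges in $\cS$, hence in $\tH$, where the deterministic functions form a closed subspace. Finally, $Sf_j\to Sf$ and $Qf_j\to Qf$ in $L^2$ by sublinearity. All assertions pass to the limit. \qed

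\subsection{Proof of Theorem 8}

\subsubsection{Existence below the threshold}

By Lemma 9, we can fix $\alpha\in(0,\frac14]$ and $\theta\in(0,1]$ such that
\[
\alpha C_P\le\tfrac12,\qquad \lambda:=(1+\theta)Kc_\alpha<1 .
\]
Let $0<t_0<\delta$, with $\delta$ small. All norms are now taken over $J=[t_0,\delta]$. Put
\[
\mathsf y=\|Y\|_{\cS(J)},\qquad \mathsf z=[Z]_\alpha,\qquad \nA{g}^2=\sqrt{2\pi}\;\E\int_Jt^{1/2-\alpha}|g_t|^2\dd A_t .
\]
Both $\mathsf y$ and $\mathsf z$ are finite. We write $\cR$ for any quantity bounded by $C_\delta+o(1)(\mathsf y+\mathsf z)$. Here $C_\delta$ and $o(1)$ do not depend on $t_0$, and $o(1)\to0$ as $\delta\to0$. Constants $C$ depend on neither $t_0$ nor $\delta$. Our aim is to prove $\mathsf y+\mathsf z=\cR$.

By Lemma 11,
\begin{equation}\label{det}
\nA{f}=(1+o(1))[f]_\alpha\quad\text{uniformly over deterministic }f .
\end{equation}
We also use the pieces $J_j=J\cap[s_j,2s_j]$, where $s_j=2^{-j}\delta$ and $j\ge1$. By \eqref{clock}, Lemma 2 applies on $J_j$ with $\beta\le C\sqrt{s_j}$.

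\smallskip
Step 1): \emph{The generators and the subdifferential terms.} Let $m(t)=W_2(\Pi_t,\delta_0)$. Since $m(t)\le\mathsf y+\|Z_t\|_2$, we have $[m]_\alpha\le\mathsf z+\cR$. Write
\[
G_t=G(t,x_0,0,\Pi_t)+\eta_t,\qquad |\eta_t|\le L\big(1+|Y_t|+|X_t-x_0|\,m(t)\big).
\]
The first term is deterministic. By Lemma 2 on each $J_j$, and by \eqref{clock},
\begin{equation}\label{eta}
\Big(\E\int_Jt^{-\alpha}\big(|Y|^2+|\eta|^2\big)\dd A\Big)^{1/2}\le C\delta^{1/4-\alpha/2}(1+\mathsf y)+C\delta^{1/4}[m]_\alpha=\cR .
\end{equation}
Together with \eqref{det} and Assumption VI, this gives $\nA{G}\le K\mathsf z+\cR$. Since $\|F_t\|_2\le C(1+m(t))$, we also have $[F]_{\alpha-1/2}\le\delta^{1/4}[F]_\alpha=\cR$.

Apply \eqref{U} and \eqref{GV} to the solution on $[t_0,T]$, with $\gamma(t)=\sqrt{2\pi}\,t^{1/2-\alpha}$. The integrals over $[\delta,T]$ are absorbed in $C_\delta$. We get
\begin{equation}\label{step1}
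\nA{G-V}\le(1+\theta)K\mathsf z+\cR,\qquad \nA{V}+[U]_{\alpha-1/2}\le C\mathsf z+\cR .
\end{equation}

Step 2): \emph{The bound on $Y$.} By Lemma 2, for any $g\in\tH(J)$,
\[
\Big\|\int_J|g|\dd A\Big\|_2\le C\sum_js_j^{1/4}s_j^{\alpha/2-1/4}\nA{g}\le C\delta^{\alpha/2}\nA{g}.
\]
For $g\in\cH(J)$, the Cauchy--Schwarz inequality gives $\|\int_J|g|\dd t\|_2\le C\delta^{1/4}[g]_{\alpha-1/2}$. So Step 1 yields
\begin{equation}\label{tv}
\Big\|\int_J(|F|+|U|)\dd t+\int_J(|G|+|V|)\dd A\Big\|_2=\cR .
\end{equation}
Take conditional expectations in the equation between $t$ and $\delta$. Doob's inequality then gives $\mathsf y=\cR$.

\smallskip
Step 3): \emph{The main part of $Z$.} Let $\overline g$ denote the conditional expectation of $g$ given the time variable, under the finite measure $\mathrm{d}A_t\dd\PP$ on $\Omega\times J$. On $\tH(J)$, this is the orthogonal projection onto the deterministic functions. It commutes with multiplication by functions of time.

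Put $f=\overline{G-V}$ on $J$ and $f=0$ elsewhere. By \eqref{det} and \eqref{step1}, $[f]_\alpha\le(1+\theta)K\mathsf z+\cR$. Lemmas 9 and 11 give
\begin{equation}\label{step3}
[Z^f]_\alpha\le(c_\alpha+C\sqrt\delta)[f]_\alpha\le\lambda\mathsf z+\cR,\qquad [e^f]_{\alpha-1}\le C\sqrt\delta\,[f]_\alpha=\cR .
\end{equation}
Since $f$ vanishes after $\delta$, parts (a) and (c) of Lemma 11 show that $Y^f_\delta=0$.

\smallskip
Step 4): \emph{The remainder.} By Lemmas 10 and 11, $(\widehat Y,\widehat Z)=(Y-Y^f,Z-Z^f)$ is a gradient pair. It satisfies
\[
\mathrm{d}\widehat Y=-b\dd t-g\dd A+\widehat Z\dd W,\qquad b=F-U+e^f,\qquad g=(\eta-V)-\overline{(\eta-V)} .
\]
By Step 1 and \eqref{step3},
\[
[b]_{\alpha-1}\le\delta^{1/4}\big([F]_{\alpha-1/2}+[U]_{\alpha-1/2}\big)+[e^f]_{\alpha-1}=\cR .
\]
Apply It\^o's formula to $t^{-\alpha}|\widehat Y_t-\E\widehat Y_t|^2$ on $J$, take expectations, and use \eqref{var}. This gives
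\begin{equation}\label{ito}
[\widehat Z]_\alpha^2\le\delta^{-\alpha}\E|Y_\delta|^2+\alpha C_P[\widehat Z]_\alpha^2+2\sqrt{C_P}\,[\widehat Z]_\alpha[b]_{\alpha-1}+2\Gamma,
\end{equation}
where $\Gamma=\E\int_Jt^{-\alpha}\langle\widehat Y_t-\E\widehat Y_t,g_t\rangle\dd A_t$.

By Lemma 11(b), $\widehat Y-\E\widehat Y$ differs from $Y$ by a deterministic function, $\mathrm{d}A\dd\PP$-a.e. Hence
\[
\Gamma=\E\int_Jt^{-\alpha}\langle Y-\overline Y,\eta-V\rangle\dd A .
\]
The term with $V$ has a favorable sign. Indeed, $V\in\partial\psi(Y)$ and the conditional Jensen inequality give
\[
\overline{\langle Y-\overline Y,V\rangle}\ \ge\ \overline{\psi(Y)}-\psi(\overline Y)\ \ge\ 0 .
\]
Therefore $\Gamma\le\E\int_Jt^{-\alpha}\langle Y-\overline Y,\eta\rangle\dd A\le\cR^2$ by \eqref{eta}. Since $\alpha C_P\le\frac12$, inequality \eqref{ito} now gives $[\widehat Z]_\alpha=\cR$.

\smallskip
Step 5): \emph{Conclusion.} Steps 3 and 4 give $\mathsf z\le\lambda\mathsf z+\cR$, with $\lambda<1$. Together with Step 2, this means $\mathsf y+\mathsf z\le C_\delta+o(1)(\mathsf y+\mathsf z)$. Fix $\delta$ so that the factor $o(1)$ is at most $\frac12$. Then $\mathsf y$, $\mathsf z$ and the left side of \eqref{tv} are bounded independently of $t_0$. Letting $t_0\downarrow0$ proves \eqref{main}. All integrals in \eqref{eq} then converge as $t\downarrow0$, which completes the proof of (i). \qed

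\subsubsection{Explosion at and above the threshold}

Let $T\le1$ and $K\ge K_*$. In this part, constants depend only on $D$. Let $(Y,Z)$ be the solution of \eqref{model} on $(0,T]$, and put
\[
f(t)=1+K\|Z_t\|_2,\qquad f_1(t)=\sqrt t\,f(t).
\]

Step 1): \emph{An approximate equation for $f$.} On $[t_0,T]$, the pair $(Y-Y^f,Z-Z^f)$ solves the linear BSDE with terminal value $0$, with $\mathrm{d}t$-integrand $e^f_s=\phi(s,X_s)$, and with no $\mathrm{d}A$-term. For smooth compactly supported $\phi$, the martingale integrand of such an equation is $\int_t^T\nabla P_{s-t}\phi(s,\cdot)(X_t)\dd s$. By \eqref{poin} and density in $\cH$,
\[
\|Z_t-Z^f_t\|_2\le C\int_t^T\frac{\|e^f_s\|_2}{\sqrt{s-t}}\dd s\quad\text{for a.e. }t .
\]
By Lemma 11(c) and Fubini's theorem, the right side is at most
\[
C\int_t^Tf(u)\,u^{-1/8}(u-t)^{-3/8}\dd u\le C\,Qf_1(t).
\]
Also $\sqrt t\,Qf(t)\le Qf_1(t)$. Using Lemma 11(c) again, and since $t_0$ is arbitrary, we obtain
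\begin{equation}\label{approx}
|f-1-K\,Sf|\le CK\,Qf_1\quad\text{a.e. on }(0,T].
\end{equation}

Step 2): \emph{The integral $\mathcal{I}=\int_0^Tf(t)\,t^{-1/2}\dd t$ is infinite for small $T$.} Suppose it is finite. Integrating \eqref{approx} against $t^{-1/2}\dd t$ and using Lemma 9, we get
\begin{equation}\label{contra}
2\sqrt T+(Kc_0-1)\,\mathcal{I}\le C_1K\int_0^Tf\dd t .
\end{equation}
Fix $K_1$ with $K_*<K_1<1/c_{-1/2}$.

If $K\ge K_1$, then $Kc_0-1\ge K(c_0-1/K_1)$, while $\int_0^Tf\le\sqrt T\,\mathcal{I}$. So \eqref{contra} is false once $C_1\sqrt T\le c_0-1/K_1$.

If $K_*\le K\le K_1$, take the norm $[\,\cdot\,]_{-1/2}$ over $[t_0,T]$, where it is finite. By \eqref{approx} and Lemma 9 applied to $f\mathbf 1_{[t_0,T]}$,
\[
[f]_{-1/2}\le T^{3/4}+K_1\big(c_{-1/2}+C\sqrt T\big)[f]_{-1/2}.
\]
For small $T$, this gives $[f]_{-1/2}\le CT^{3/4}$, uniformly in $t_0$. By the Cauchy--Schwarz inequality, $\int_0^Tf\le CT$. Since $Kc_0\ge1$, inequality \eqref{contra} implies $2\sqrt T\le CT$, which is false for small $T$.

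Hence $\mathcal{I}=\infty$ for all $K\ge K_*$ and $T\le T_0(D)$.

\smallskip
Step 3): \emph{Explosion.} By Lemma 11, $a'(t)\ge t^{-1/2}/C$ near $0$, so $\int_0^Tf\dd a=\infty$. For $t<t_0$,
\[
Y_t\ge\E\Big[\int_{t_0}^Tf\dd A\ \Big|\ \mathcal{F}_t\Big]\longrightarrow\int_{t_0}^Tf\dd a\quad\text{a.s. as }t\downarrow0 .
\]
Letting $t_0\downarrow0$ proves (ii). \qed

\stm{Remark 12} Theorem 8(i) does not extend to arbitrary square integrable terminal values. Take the data \eqref{bad} with $\varphi=\psi=0$ and $f(t)=t^{-1/2}/\log(eT/t)$, which lies in $L^2(0,T)$. By Lemma 11, $\E Y^{(2)}_t=L\int_t^Tf\dd a\to\infty$ as $t\downarrow0$, however small $L>0$ is. Thus, even without subdifferentials, the equation driven by the boundary local time is solvable on $[0,T]$ for all Lipschitz data if and only if $x_0\in D$.

\end{document}
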